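# Approximation of Gaussian RBF networks by perceptron networks with bounded number of hidden units

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate how well one hidden layer of $k$ perceptrons with unrestricted parameters can replace Gaussian RBF units. The error is measured in the supremum norm on a cube of fixed dimension $d\ge2$, in the worst case over centroids and widths. For one Gaussian, no locally bounded measurable activation function gives an error of smaller order than $k^{-d/(2d-2)}$. ReLU and the logistic sigmoid attain this order, while the exact order for Heaviside perceptrons is $k^{-(d+1)/(2d)}$. For $m$ Gaussians with output weights of $\ell_1$-norm at most one, the error of ReLU networks has order $\min(m,k^{1/d})^{1/(2d-2)}k^{-d/(2d-2)}$, up to a factor $\sqrt{\log 2k}$ in the upper bound.

## 1 Introduction

Perceptron networks and radial-basis-function (RBF) networks are both universal approximators, so each can imitate the other. To choose between them one would like to know the cost of the imitation in hidden units. A perceptron is constant along hyperplanes, while a narrow Gaussian is negligible outside a small ball. Perceptrons imitating a Gaussian must therefore add up inside this ball and nearly cancel everywhere else.

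Kůrková [10] called the rates of approximation by two types of networks *related* if $m$ units of the first type can always be replaced by $r(m)$ units of the second, with $r$ independent of the accuracy. She studied the replacement of perceptrons by Gaussians through closures of sets of networks of bounded size. For the opposite direction she referred to the closedness of such sets for Heaviside perceptrons [11]. This shows that the number $r(m,\varepsilon)$ of perceptrons needed to replace $m$ Gaussians within $\varepsilon$ is unbounded, but not how fast it grows.

Here we estimate this growth for fixed $d\ge2$, arbitrary widths, and Gaussian output weights of $\ell_1$-norm at most one. A single Gaussian costs exactly of order $\varepsilon^{-2(d-1)/d}$ ReLU or logistic perceptrons, and no locally bounded measurable activation function does better. It costs of order $\varepsilon^{-2d/(d+1)}$ Heaviside perceptrons, as much as an arbitrarily large Gaussian network. For ReLU, up to a logarithmic factor, the cost grows like $m^{1/d}$ until it reaches the Heaviside value. The lower bounds allow arbitrarily large perceptron weights, and the upper bounds hold on all of $\mathbb R^d$.

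Section 2 contains definitions and earlier results. The error estimates are stated in section 3 and converted into numbers of hidden units in section 4. Their proofs are in the Appendix.

## 2 Approximation uniform in the width

Fix $d\ge2$ and put
$$n=d-1,\qquad \alpha=\frac12+\frac1{2d},\qquad \beta=\frac12+\frac1{2n}=\frac d{2n}.$$
The letters $c,C$ denote positive constants. They may depend on $d$, on the activation function and, in statements about a single function $f$, on $f$. They never depend on $k$, $m$ or $\varepsilon$.

All activation functions are assumed to be locally bounded and measurable. Let $\mathcal P_d(\sigma,k)$ be the set of functions $w_0+\sum_{j=1}^k w_j\sigma(v_j\cdot x+t_j)$ on $\mathbb R^d$, with arbitrary real parameters. We write $\vartheta=1_{[0,\infty)}$ for the Heaviside function and $\rho(t)=t\vartheta(t)$ for ReLU. We call $\sigma$ *regular* if some $\mathcal P_1(\sigma,K)$ contains a function $\phi\in C^3(\mathbb R)$ with
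$$\int\phi=1,\qquad |\phi^{(i)}(t)|\le C(1+|t|)^{-2-i}\quad(i=0,\dots,3).$$
First differences show that the logistic sigmoid, $\tanh$ and $\arctan$ are regular. Second differences show the same for softplus.

Let $e_k(f,\sigma,\Omega)$ be the distance of $f$ from $\mathcal P_d(\sigma,k)$ in the supremum norm on $\Omega$. Let $I^d$ be the unit cube and $z_0$ its center. Put
$$e_k(f,\sigma)=e_k(f,\sigma,\mathbb R^d),\qquad e_k^*(f,\sigma)=\sup_{b>0}e_k\Big(f\Big(\frac{\cdot-z_0}b\Big),\sigma,I^d\Big).$$
The sets $\mathcal P_d(\sigma,k)$ are invariant under affine changes of variables. Hence $e_k^*(f,\sigma)$ is the supremum of $e_k(f,\sigma,\Omega)$ over bounded sets $\Omega$, and $e_k^*\le e_k$.

Put $\Gamma(x)=e^{-\|x\|^2}$. Let $\mathcal G_d(m)$ consist of the networks $\sum_{i=1}^m w_i\Gamma((x-c_i)/b_i)$ with $c_i\in\mathbb R^d$, $b_i>0$ and $\sum|w_i|\le1$. Define
$$E(\sigma,m,k)=\sup_{f\in\mathcal G_d(m)}e_k(f,\sigma,I^d)=\sup_{f\in\mathcal G_d(m)}e_k^*(f,\sigma).$$

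Chui, Li and Mhaskar [3] studied the limitations of one hidden layer in localized approximation. Van Nuland [18] proved that a nonzero one-hidden-layer network never vanishes at infinity, although for standard activation functions such networks approximate every function in $C_0(\mathbb R^d)$ uniformly. These results give no rates. Fast rates are known for smooth functions on a bounded domain [16], [17], but their constants blow up as the width of a Gaussian tends to zero.

The best earlier bound independent of the width that we know is $O(k^{-\alpha})$. It follows from the finiteness of the variation of $\Gamma$ with respect to half-spaces (Kainen, Kůrková and Vogt [7]) and the uniform rate of Ma, Siegel and Xu [12]. The latter rests on the following theorem, which we also use.

**Theorem 2.1** (Matoušek [14]) *For every finite signed Borel measure $\nu$ on $\mathbb R^s$ and every integer $N\ge0$ there is a signed measure $\nu'$ with at most $N$ points in its support such that*
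$$|\nu(H)-\nu'(H)|\le C_s\|\nu\|(N+1)^{-\frac12-\frac1{2s}}$$
*for all half-spaces $H$ and for $H=\mathbb R^s$.*

The original statement concerns uniform measures on finite sets. The form above follows by the Jordan decomposition and the Vapnik–Chervonenkis uniform law of large numbers.

The exponent $\alpha$ is known to be optimal for Heaviside networks on the whole ball of functions of bounded variation with respect to half-spaces. For unrestricted weights, the lower bound recorded in [16] loses logarithms. For individual smooth functions on the sphere, Mao and Xu [13] obtain this order when the inner parameters are antipodally quasi-uniform. Our lower bounds concern explicit functions and put no condition on the parameters.

## 3 Rates of approximation of Gaussian RBF networks by perceptron networks

The first theorem allows a different activation function in each hidden unit.

**Theorem 3.1** *Let $f\ne0$ be continuous and square integrable on $\mathbb R^d$, $d\ge2$. There are $c,C>0$ such that for every $k\ge1$, all $v_j\in\mathbb R^d$ and all locally bounded measurable $g_j:\mathbb R\to\mathbb R$,*
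$$\sup_{\|x\|\le Ck^{1/n}}\Big|f(x)-\sum_{j=1}^kg_j(v_j\cdot x)\Big|\ge ck^{-\beta}.$$

On $I^d$ this applies to every Gaussian with centroid $z_0$ and width $b\le ck^{-1/n}$. The exponent $1/n$ cannot be decreased. Indeed, a polynomial of degree $N$ is a sum of $O(N^n)$ ridge functions. By Jackson's theorem, a Gaussian of width $k^{-\kappa}$ with $0\le\kappa<1/n$ is therefore approximated by $k$ ridge functions faster than any power of $k$.

The bound of Theorem 3.1 is attained by the usual continuous activation functions, but not by the Heaviside function.

**Theorem 3.2** *Let $f\ne0$ be a real Schwartz function on $\mathbb R^d$, $d\ge2$, for example $f=\Gamma$. Then for all $k\ge1$:*

*(i) $ck^{-\beta}\le e_k^*(f,\sigma)\le e_k(f,\sigma)\le Ck^{-\beta}$ if $\sigma=\rho$ or $\sigma$ is regular;*

*(ii) $ck^{-\alpha}\le e_k^*(f,\vartheta)\le e_k(f,\vartheta)\le Ck^{-\alpha}$.*

As Gaussian units are added, the rate for ReLU moves from $k^{-\beta}$ to $k^{-\alpha}$.

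**Theorem 3.3** *For $d\ge2$ and all $m,k\ge1$, with constants depending only on $d$,*
$$ck^{-\alpha}\le E(\vartheta,m,k)\le Ck^{-\alpha}$$
*and*
$$c\min\big\{m^{\frac1{2n}}k^{-\beta},\,k^{-\alpha}\big\}\le E(\rho,m,k)\le C\min\big\{m^{\frac1{2n}}k^{-\beta}\sqrt{\min(m,\log2k)},\,k^{-\alpha}\big\}.$$
*The upper bounds also hold with $\mathbb R^d$ in place of $I^d$.*

The two bounds for ReLU agree when $m$ is bounded and when $m\ge k^{1/d}$. We do not know whether the logarithm is needed in between. The lower bound holds already for a row of equally spaced Gaussians with equal widths and weights.

As in [10], large parameters force us to consider limits of networks. The next lemma describes those that we need.

**Lemma 3.4** *Let $\sigma\in\{\vartheta,\rho\}$ and $\varepsilon>e_k^*(f,\sigma)$. There are nonzero affine functions $\ell_1,\dots,\ell_k$ and a function $h=a_0+\sum_{j=1}^ka_j\vartheta(\ell_j)$ with $|f-h|\le\varepsilon$ almost everywhere on $\mathbb R^d$. The $a_j$ are constants if $\sigma=\vartheta$ and affine functions if $\sigma=\rho$.*

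## 4 Comparison of numbers of hidden units

Let $r_\sigma(m,\varepsilon)$ be the least $k\ge1$ with $E(\sigma,m,k)\le\varepsilon$, or $\infty$ if there is none. Thus a function within $\delta$ of $\mathcal G_d(m)$ on $I^d$ is within $\delta+\varepsilon$ of $\mathcal P_d(\sigma,r_\sigma(m,\varepsilon))$. Solving the inequalities of section 3 for $k$ gives the following.

**Corollary 4.1** *Let $d\ge2$, $m\ge1$ and $0<\varepsilon\le1/2$.*

*(i) $r_\sigma(1,\varepsilon)\ge c\varepsilon^{-2n/d}$ for every locally bounded measurable $\sigma$. This order is exact if $\sigma=\rho$ or $\sigma$ is regular.*

*(ii) $c\varepsilon^{-2d/(d+1)}\le r_\vartheta(m,\varepsilon)\le C\varepsilon^{-2d/(d+1)}$.*

*(iii) For ReLU,*
$$c\min\big\{m^{\frac1d}\varepsilon^{-\frac{2n}d},\,\varepsilon^{-\frac{2d}{d+1}}\big\}\le r_\rho(m,\varepsilon)\le C\min\big\{m^{\frac1d}\big(\varepsilon^{-2}\log\tfrac1\varepsilon\big)^{\frac nd},\,\varepsilon^{-\frac{2d}{d+1}}\big\}.$$

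In the plane, for example, one Gaussian costs of order $1/\varepsilon$ ReLU or logistic perceptrons, but of order $\varepsilon^{-4/3}$ Heaviside perceptrons. The advantage of ReLU is gone once $m\ge\varepsilon^{-2/3}$.

The growth with $m$ is not caused by a need for new directions. Translating and dilating an approximant of $\Gamma$ preserves the directions of its weight vectors. So every function in $\mathcal G_d(m)$ is within $Ck^{-\beta}$ of a sum of $k$ ridge functions, whatever $m$ is, and by Theorem 3.1 this is optimal. In particular, the lower bound in (iii) does not extend to units with freely chosen activation functions.

## 5 Appendix

We use $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi\cdot x}dx$. We write $x=(x_1,x')$, put $\omega_y=(1,y)$ for $y\in\mathbb R^n$, and put $Y=[-1,1]^n$.

### Proof of Theorem 3.1

We construct a function $\mu$ that annihilates the $k$ ridge functions but not $f$. We may assume $\|v_j\|=1$. Fix a real $\eta\in C_c^\infty(\mathbb R^d)$ with $\int f\eta=1$. Then $\Theta=(2\pi)^{-d}\overline{\hat f}\,\hat\eta$ is integrable and $\int\Theta=1$.

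The homogeneous polynomials of degree $N\ge1$ form a space of dimension $D=\binom{N+n}n$. Give it the inner product of the uniform probability measure on the unit sphere. By rotation invariance, the squares of the members of any orthonormal basis sum to $D$ on the sphere. Let $q_1,q_2,\dots$ be an orthonormal basis of the subspace vanishing at $v_1,\dots,v_k$, and put $P=D^{-1}\sum q_i^2$. Then $P(v_j)=0$. On the sphere $0\le P\le1$, and the mean of $1-P$ is at most $k/D$.

For an integer $A\ge2$ put
$$\chi(r)=\sum_{j=N}^{AN}\binom{AN}j\sin^{2j}r\,\cos^{2(AN-j)}r .$$
This is an even trigonometric polynomial of degree at most $2AN$, with values in $[0,1]$ and a zero of order $2N$ at $0$. Chebyshev's inequality for the binomial distribution gives $1-\chi(r)\le4/(A\sin^2r)$. Put
$$M(\xi)=P(\xi)\,\chi(\|\xi\|)\,\|\xi\|^{-2N}.$$
Then $0\le M\le1$, and $M$ vanishes on the lines $\mathbb Rv_j$.

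The function $\chi(r)/r^{2N}$ is even and entire, and $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le\|\operatorname{Im}\zeta\|$ for $\zeta\in\mathbb C^d$. So $M$ extends to an entire function bounded by a multiple of $(1+\|\zeta\|)^{2N}e^{2AN\|\operatorname{Im}\zeta\|}$. By the Paley–Wiener theorem, $\hat\mu=M\hat\eta$ defines a smooth $\mu$ supported in $\|x\|\le2AN+C$. Also $\|\mu\|_2\le\|\eta\|_2$. Since $\hat\mu$ vanishes on $\mathbb Rv_j$, the image of $\mu\,dx$ under $x\mapsto v_j\cdot x$ is zero. Hence $\int g_j(v_j\cdot x)\mu(x)\,dx=0$.

On the other hand,
$$\Big|1-\int f\mu\Big|\le\int|\Theta(\xi)|\big(1-\chi(\|\xi\|)\big)d\xi+\int|\Theta(\xi)|\big(1-P(\xi/\|\xi\|)\big)d\xi .$$
By dominated convergence we can fix $A$ so that the first term is at most $1/4$ for all $N$. The second term is the integral of $1-P$ against a fixed integrable function on the sphere. It is therefore at most $1/4$ once $k/D$ is small enough, which holds for $N=\lceil Ck^{1/n}\rceil$.

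If $\varepsilon$ is the error of approximation on the support of $\mu$, we obtain
$$\tfrac12\le\varepsilon\|\mu\|_1\le C\varepsilon N^{d/2}\|\mu\|_2\le C\varepsilon k^\beta.\qquad\square$$

### Proof of Lemma 3.4

For $T=1,2,\dots$ choose $h_T\in\mathcal P_d(\sigma,k)$ with $|f-h_T|\le\varepsilon$ for $\|x\|\le T$. Write
$$h_T(x)=a_{0T}(x)+\sum_ja_{jT}(x)\,\vartheta(p_{jT}\cdot(x,1))$$
with unit vectors $p_{jT}\in\mathbb R^{d+1}$ and coefficients of the stated kind. Along a subsequence, $p_{jT}\to p_j$ for all $j$. Put $\ell_j(x)=p_j\cdot(x,1)$, and let $U$ be the set where no $\ell_j$ vanishes.

The functions $a_0+\sum a_j\vartheta(\ell_j)$ on $U$ form a finite-dimensional space $V$. On any finite set $K\subset U$, the function $h_T$ eventually agrees with a member of $V$. So the closed sets $V_K=\{h\in V:|f-h|\le\varepsilon\text{ on }K\}$ have the finite intersection property. They are compact once the values on $K$ determine the members of $V$. Hence they have a common element. $\square$

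### Tools for the upper bounds

Fix $\sigma$. Put $\tau=1/(1+\beta)$, so that $\tau\ge1/2$, with equality only for $d=2$. Define
$$[F]_k=\sup_{0<t\le k}t^\beta e_{\lfloor t\rfloor}(F,\sigma),\qquad[F]=\sup_k[F]_k.$$
These quantities are invariant under invertible affine changes of variables. Part (a) below is the usual distribution of a budget of units among the terms of a series, as in [6].

**Lemma 5.1** *(a) If $F=\sum F_i$ uniformly, then $[F]_k^\tau\le\sum[F_i]_k^\tau$, and likewise for $[\,\cdot\,]$.*

*(b) If $F(x)=\mathrm{const}+\int\vartheta(\omega_y\cdot x-t)\,d\nu(y,t)$, then $e_k(F,\vartheta)\le C\|\nu\|(k+1)^{-\alpha}$ for $k\ge0$, with $C$ depending only on $d$. If $F$ is uniformly continuous, the same holds for $\rho$.*

*(c) Let $g\in\mathcal P_1(\sigma,K)$ be absolutely continuous with $g'\in L^1$ and $g(-\infty)=0$. There is $C$, depending only on $g$, $K$ and $d$, such that for all bounded measurable $a$, all $\lambda>0$ and all $l\in\mathbb R$,*
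$$\Big[\int_Ya(y)\,g(\lambda\,\omega_y\cdot x-l)\,dy\Big]\le C\|a\|_\infty .$$

*Proof.* (a) Take $s_i>[F_i]_k^\tau$ with $S=\sum s_i<\infty$, and give $F_i$ a budget of $\lfloor ts_i/S\rfloor$ units. The total error is at most $\sum s_i^{1+\beta}(ts_i/S)^{-\beta}=t^{-\beta}S^{1/\tau}$.

(b) For each $x$ the set $\{(y,t):\omega_y\cdot x\ge t\}$ is a half-space of $\mathbb R^d$, so Theorem 2.1 applies with $s=d$. For ReLU, start with $\lfloor k/2\rfloor$ Heaviside units and average over the translations of $x_1$ by $[0,\delta]$. This replaces $\vartheta(t)$ by $(\rho(t+\delta)-\rho(t))/\delta$, and changes $F$ arbitrarily little for small $\delta$.

(c) By affine invariance take $\lambda=1$ and $l=0$. With $\nu=a\,dy$ on $Y$, the function equals $\int g'(u)\,\nu\{y:\omega_y\cdot x\ge u\}\,du$. These sets are half-spaces of $\mathbb R^n$, or are trivial. Theorem 2.1 with $s=n$ gives a network with $KN$ units and error at most $C\|g'\|_1\|a\|_\infty(N+1)^{-\beta}$. $\square$

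The drop from dimension $d$ in (b) to dimension $n$ in (c) is the source of the improvement from $\alpha$ to $\beta$.

### Proof of Theorem 3.2 (ii)

We move the problem to the sphere $S^d\subset\mathbb R^{d+1}$ and use spherical harmonics, as Bourgain, Lindenstrauss and Milman [2] did for zonotopes. For $(u,u_0)\in S^d$ put $F(u,u_0)=\operatorname{sgn}(u_0)f(u/u_0)$, with $F=0$ when $u_0=0$. This function is odd, and it is smooth because $f$ is a Schwartz function.

Consider the self-adjoint operator
$$T\phi(z)=\int_{S^d}\operatorname{sgn}(p\cdot z)\phi(p)\,dp .$$
On spherical harmonics of odd degree $j$ it acts as multiplication by a number whose modulus lies between $cj^{-(d+1)/2}$ and $Cj^{-(d+1)/2}$ ([1], Appendix D). So $T$ is a bijection on smooth odd functions, and for these
$$\|T^{-1}\phi\|_2\le C\|\phi\|_{H^{(d+1)/2}}\le C\|\phi\|_2^{1/2}\|\phi\|_{C^{d+1}}^{1/2}.\tag{1}$$
Put $g=T^{-1}F\ne0$. Then
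$$f(x)=2\int_{p_1>0}\operatorname{sgn}(p\cdot(x,1))\,g(p)\,dp.\tag{2}$$
Dividing the argument of sgn by $p_1$ puts $f$ in the form of Lemma 5.1 (b). This proves the upper bound.

Now let $\varepsilon>e_k^*(f,\vartheta)$. By Lemma 3.4 there is a function $H(z)=\sum_{j=0}^ka_j\operatorname{sgn}(p_j\cdot z)$ with $|F-H|\le\varepsilon$ almost everywhere on the upper hemisphere. Here $p_0$ is the north pole and accounts for the constant term. By oddness the inequality holds almost everywhere on $S^d$.

Remove from $S^d$ the caps of radius $2\delta$ around the points $\pm p_j$, and mollify the indicator of the remaining set at scale $\delta$. This gives an even smooth $\chi$ with $0\le\chi\le1$, $\chi(p_j)=0$ and $\|\chi\|_{C^{d+1}}\le C\delta^{-d-1}$. It equals $1$ outside a set of measure at most $Ck\delta^d$. So for $\delta=ck^{-1/d}$ with $c$ small, $\int g^2\chi\ge\frac12\int g^2$.

Put $\mu=T^{-1}(g\chi)$. Then $\int H\mu=\sum a_jg(p_j)\chi(p_j)=0$ and $\int F\mu=\int g^2\chi$. By (1),
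$$c\le\varepsilon\|\mu\|_1\le C\varepsilon\delta^{-(d+1)/2}\le C\varepsilon k^\alpha.\qquad\square$$

### Proof of Theorem 3.2 (i)

The lower bound follows from Theorem 3.1.

For the upper bound, split the Fourier inversion integral into $d$ double cones, according to which $|\xi_i|$ is largest. In the first cone substitute $\xi=r\omega_y$. This writes $f$ as a sum of $d$ functions which, up to a permutation of coordinates, have the form
$$F(x)=\int_YG(y,\omega_y\cdot x)\,dy,\qquad G(y,t)=(2\pi)^{-d}\int_{\mathbb R}\hat f(r\omega_y)|r|^ne^{\mathrm irt}dr .$$
The function $G$ is real. The product of $|r|^nr^i$ with a Schwartz function has a finite measure as its derivative of order $d+i$. Hence for every $i$ and every multi-index $\kappa$,
$$|\partial_y^\kappa\partial_t^iG(y,t)|\le C_{\kappa,i}(1+|t|)^{-d-i}\qquad(y\in Y).\tag{3}$$
It suffices to show $[F]<\infty$.

*Regular activation functions.* We use the small perturbation idea of Kyriazis and Petrushev [9]. Let $X$ be the space of $g\in C^3(\mathbb R)$ with
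$$\|g\|_X=\max_{i\le3}\sup_t\,(1+|t|)^{1+i}|g^{(i)}(t)|<\infty.$$
A smooth dyadic partition of unity gives
$$g(t)=\sum_{s\ge0}2^{-s}g_s(2^{-s}t),\qquad\operatorname{supp}g_s\subset[-2,2],\qquad\|g_s\|_{C^3}\le C\|g\|_X.\tag{4}$$

Let $\psi$ be a compactly supported orthonormal scaling function of class $C^3$ whose wavelet has at least three vanishing moments [4]. Expand each $g_s$ in this wavelet basis, normalized in $L^\infty$. Level $j$ has $O(2^j)$ terms with coefficients $O(8^{-j}\|g\|_X)$. The wavelet is a finite combination of dilated translates of $\psi$, and $\sum_{s,j}2^j(2^{-s}8^{-j})^\tau<\infty$. So there are fixed increasing affine maps $A_l$, linear functionals $c_l$ and numbers $\kappa_l$ such that
$$g=\sum_lc_l(g)\,\psi\circ A_l,\qquad|c_l(g)|\le\kappa_l\|g\|_X,\qquad\sum_l\kappa_l^\tau<\infty.\tag{5}$$

Next, $\psi$ is a limit in $X$ of univariate $\sigma$-networks. Take $\phi$ from the definition of regularity and put $\phi_\delta=\delta^{-1}\phi(\cdot/\delta)$. As $\delta\to0$, $\psi*\phi_\delta$ converges uniformly to $\psi$ with three derivatives. Outside a fixed interval, $|(\psi*\phi_\delta)^{(i)}(t)|\le C\delta|t|^{-2-i}$. So the convergence holds in $X$. The map $u\mapsto\phi_\delta(\cdot-u)$ is continuous into $X$, so the Riemann sums for $\psi*\phi_\delta$, which are networks, converge in $X$.

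Applying (5) to $\psi-g_*$ for a sufficiently close network $g_*\in X$, we get
$$\psi=g_*+\sum c_l\,\psi\circ A_l,\qquad\sum|c_l|^\tau\le\tfrac12.$$
Substitute this identity into itself repeatedly. The remainder tends to zero uniformly, and so $\psi=\sum c_l'\,g_*\circ A_l'$ with increasing affine maps $A_l'$ and $\sum|c_l'|^\tau\le2$.

By (3), the functions $G(y,\cdot)$ are bounded in $X$. Inserting the last expansion into (5) gives
$$G(y,t)=\sum_la_l(y)\,g_*(A_l''t),\qquad\sum_l\|a_l\|_\infty^\tau<\infty.$$
Lemma 5.1 (a) and (c) now give $[F]<\infty$.

*ReLU, $d\ge3$.* Apply (4) to $G$ in the variable $t$. By (3), the resulting functions $G_s$ are bounded in $C^3(Y\times\mathbb R)$. Expand them in the Faber–Schauder system generated by the hat function $\Lambda(t)=\max(0,1-|t|)\in\mathcal P_1(\rho,3)$. This gives
$$F(x)=\sum_{s,j\ge0}2^{-s}F_{sj}(2^{-s}x),\qquad F_{sj}(x)=\sum_l\int_Ya_{sjl}(y)\,\Lambda(2^j\omega_y\cdot x-l)\,dy.\tag{6}$$
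For $j=0$ we have $|l|\le1$ and $a_{s0l}(y)=G_s(y,l)$. For $j\ge1$ the index $l$ is odd, $|l|<2^{j+1}$, and $a_{sjl}(y)=4^{-j}B_{sj}(y,2^{-j}l)$, where
$$B_{sj}(y,t)=-\tfrac12\int\Lambda(u)\,\partial_t^2G_s(y,t+2^{-j}u)\,du.$$
The $B_{sj}$ are uniformly bounded and uniformly Lipschitz. In particular $\|F_{sj}\|_\infty\le C4^{-j}$.

Lemma 5.1 gives $[F_{sj}]^\tau\le C2^j4^{-j\tau}$. For $d\ge3$ we have $\tau>1/2$, and summation yields $[F]<\infty$.

*ReLU, $d=2$.* Now $\beta=1$, and we need cancellation between the hats of one level. Put $S(u)=u-\lfloor u\rfloor-\frac12$. We claim that for all real $a,b$ and every interval $J$ of $L$ integers,
$$\Big|\sum_{p\in J}S(-4\sqrt2\,p^2+ap+b)\Big|\le CL^{3/4}.\tag{7}$$
Let $W_h=\sum_{p\in J}\exp\big(2\pi\mathrm ih(-4\sqrt2p^2+ap+b)\big)$ for $h\ge1$. The numbers $8\sqrt2\,hq$, $0\le q\le L$, are $c/(hL)$-separated modulo $1$. Weyl differencing therefore gives
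$$|W_h|^2\le L+\sum_{q=1}^L\operatorname{dist}(8\sqrt2\,hq,\mathbb Z)^{-1}\le ChL\log2L.$$
By the inequalities of Koksma and Erdős–Turán [8], the left side of (7) is at most $C(L/H+\sum_{h\le H}|W_h|/h)$ for every integer $H\ge1$. The choice $H=\lceil L^{1/4}\rceil$ proves (7).

Fix $s$ and $j\ge1$. Write $a_l=a_{sjl}$, extended by zero outside $Y$, and put $\Lambda_l(y)=\Lambda(2^j(x_1+yx_2)-l)$. Replace the $l$-th integral in $F_{sj}$ by the Riemann sum with step $1/N$ and nodes $(\mathbb Z+\sqrt2\,l^2)/N$. No node is an endpoint of $Y$. The result is a network with at most $C2^jN$ units. Integration by parts shows that its error at $x$ is
$$\frac1N\sum_l\int S(Ny-\sqrt2\,l^2)\,\big(\Lambda_l\,da_l+a_l\,d\Lambda_l\big)(y).$$

The measures $|da_l|$ are all dominated by one measure of mass $C4^{-j}$, and $\sum_l\Lambda_l\le1$. So the terms with $da_l$ contribute at most $C4^{-j}/N$.

The other terms vanish if $x_2=0$. Otherwise they sum to
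$$\pm\frac1N\int_{-1}^1\Lambda'(u)\sum_la_l(y_l)\,S(Ny_l-\sqrt2\,l^2)\,du,\qquad y_l=\frac{2^{-j}(l+u)-x_1}{x_2}.$$
The points $y_l$ form an arithmetic progression. Since $B_{sj}$ is bounded and Lipschitz, the sequence $a_l(y_l)$ has supremum and total variation at most $C4^{-j}$. Writing $l=2p+1$, summing by parts and using (7), we bound this contribution by $C2^{-5j/4}/N$.

Taking $N$ of order $2^{-j}t$ gives $t\,e_{\lfloor t\rfloor}(F_{sj},\rho)\le C2^{-j/4}$ for $t\ge C2^j$. For smaller $t$ the same inequality follows from $\|F_{sj}\|_\infty\le C4^{-j}$. Thus $[F_{sj}]\le C2^{-j/4}$, the case $j=0$ being covered by Lemma 5.1 (c). Lemma 5.1 (a) completes the proof. $\square$

### Proof of Theorem 3.3

*Upper bounds.* By (2), $\Gamma$ has the form required in Lemma 5.1 (b). Translations and dilations preserve this form and $\|\nu\|$. This gives the bound $Ck^{-\alpha}$ on all of $\mathcal G_d(m)$, for both $\vartheta$ and $\rho$.

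Now let $\sigma=\rho$ and $f\in\mathcal G_d(m)$. Lemma 5.1 (a) gives
$$[f]\le\Big(\sum|w_i|^\tau\Big)^{1/\tau}[\Gamma]\le Cm^\beta=Cm^{\frac1{2n}}\sqrt m.$$
It remains to replace $\sqrt m$ by $\sqrt{\log2k}$.

By splitting units we may assume that there are at most $2m$ of them and that $|w_i|\le1/m$. Insert the expansion (6) of $\Gamma$ into each unit, and collect the terms with the same cone and the same $(s,j)$. After separating positive and negative parts of the coefficients, each group has the form
$$\Phi(x)=\sum_{p=1}^M\pm\int_Ya_p(y)\,\Lambda\big(\lambda_p\,\omega_y\cdot(x-z_p)\big)\,dy,$$
where $\lambda_p>0$, $M\le Cm2^j$ and $0\le a_p\le A=C2^{-s}4^{-j}/m$. We claim
$$[\Phi]_k\le CAM^{\frac12+\beta}\sqrt{\log2k}.\tag{8}$$
As $\beta\le1$, the right side is at most $C2^{-s}2^{-j/2}m^{1/(2n)}\sqrt{\log2k}$. So (8) and Lemma 5.1 (a) give the required bound.

Since $\Lambda(t)=\int\Lambda'(u)\vartheta(t-u)\,du$, Lemma 5.1 (b) gives $e_{\lfloor t\rfloor}(\Phi,\rho)\le CAMt^{-1/2}$. This suffices for budgets $t<3M$.

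For $3M\le t\le k$ we use Beck's method of stratified sampling (see [15]). Put $R=\lfloor(t/3M)^{1/n}\rfloor$ and divide $Y$ into $R^n$ equal cubes $Q$. For each $(p,Q)$ put $W_{pQ}=\int_Qa_p\le CAR^{-n}$. When $W_{pQ}>0$, choose $y_{pQ}\in Q$ independently with density $a_p/W_{pQ}$. The network $\sum\pm W_{pQ}\Lambda(\lambda_p\omega_{y_{pQ}}\cdot(x-z_p))$ has at most $t$ units. Its error is at most $2\sup_{x,u}|Z-\mathbb EZ|$, where
$$Z(x,u)=\sum_{p,Q}\pm W_{pQ}\,\vartheta\big(\lambda_p\omega_{y_{pQ}}\cdot(x-z_p)-u\big).$$

For an independent copy $Z'$ we have $\mathbb E\sup|Z-\mathbb EZ|\le\mathbb E\sup|Z-Z'|$. Multiplying the terms of $Z-Z'$ by independent random signs does not change its distribution. Condition on both samples. The arguments of $\vartheta$ are at most $2k$ affine functions of $(x,u)$, so the vector of terms takes at most $(Ck)^{d+1}$ values.

For fixed $(x,u)$ and $p$, a term is nonzero only if $Q$ meets a certain hyperplane in $\mathbb R^n$. This holds for at most $CR^{n-1}$ cubes. Hence each vector of terms has Euclidean norm at most
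$$CAR^{-n}\sqrt{MR^{n-1}}=CA\sqrt M\,R^{-d/2}.$$
By Hoeffding's inequality and a union bound, the expected error is at most $CA\sqrt{M\log2k}\,R^{-d/2}$. Since $R^{-d/2}\le C(M/t)^\beta$, (8) follows.

*Lower bounds.* For $\vartheta$, apply Theorem 3.2 (ii) to $\Gamma$.

For $\rho$ we use one test function for each pair of a Gaussian and a direction, and show that a perceptron interacts with at most one of them. The test functions are of shearlet type [5]. A similar count, with one cell for each bump and direction, is used by Wang [19] for critical Besov classes.

Replacing $m$ by $\min(m,\lfloor k^{1/d}\rfloor)$, we may assume $m^d\le k$, and we must show $E(\rho,m,k)\ge cm^{1/(2n)}k^{-\beta}$. Put $R=\lceil(2k/m)^{1/n}\rceil$. Then $mR^n\ge2k$ and $R\ge m$. For a constant $L>2$ to be chosen, let
$$f=\frac1m\sum_{j=1}^m\Gamma_j,\qquad\Gamma_j(x)=\Gamma(x_1-jL,x').$$

Fix a smooth $\theta\ge0$ supported in $[-\frac13,\frac13]^n$ with $\int\theta=1$. Fix a smooth even $u\ne0$ supported in $[-1,1]$ such that $\hat u\ge0$ and $\hat u$ vanishes at $0$ to order greater than $10d$. Up to sign, a high even derivative of the convolution square of an even bump will do. Define a real function $\eta$ by
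$$\hat\eta(\xi_1,\xi')=\hat u(\xi_1)\,\theta(\xi'/\xi_1),$$
with value $0$ when $\xi_1=0$. The derivatives of $\hat\eta$ up to order $10d$ are continuous and integrable, so $|\eta(x)|\le C(1+\|x\|)^{-10d}$.

For $1\le i\le m$ and $q\in\{0,\dots,R-1\}^n$ put
$$\eta_{iq}(x)=\eta(s,z),\qquad s=x_1+q\cdot x'/R-iL,\qquad z=x'/R.$$
A change of variables gives
$$\hat\eta_{iq}(r\omega_y)=R^n\,\theta(Ry-q)\,\hat u(r)\,e^{-\mathrm i\,riL},\tag{9}$$
and $\hat\eta_{iq}$ vanishes where $\xi_1=0$.

*Step 1: annihilation.* By (9), the image of $\eta_{iq}\,dx$ under $x\mapsto\omega_y\cdot x$ has density $R^n\theta(Ry-q)u(t-iL)$. Its image under $x\mapsto v\cdot x$ is zero if $v_1=0$. Also $u$ is orthogonal to affine functions. Hence $\int\rho(\ell)\eta_{iq}=0$ for every affine function $\ell$ outside the closed cone
$$K_{iq}=\big\{\lambda(\omega_y\cdot x-t):\ \lambda\in\mathbb R,\ \|Ry-q\|_\infty\le\tfrac13,\ |t-iL|\le1\big\}.$$
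Differentiating with respect to $\ell$ gives $\int a\,\vartheta(\ell)\,\eta_{iq}=0$ for such $\ell$ and all affine $a$. This includes $\ell=1$.

Let $\varepsilon>e_k^*(f,\rho)$, and take $h$ and $\ell_1,\dots,\ell_k$ from Lemma 3.4. Distinct cones $K_{iq}$ meet only at $0$. So at least $mR^n/2$ of them contain no $\ell_j$. Let $\mu$ be the sum of the corresponding $\eta_{iq}$. Then $\int h\mu=0$.

*Step 2: correlation with $f$.* By (9) and Plancherel's theorem,
$$\int\Gamma_j\eta_{iq}=(2\pi)^{-d}\int_YR^n\theta(Ry-q)\int_{\mathbb R}\hat\Gamma(r\omega_y)\,\hat u(r)\,|r|^n\,e^{\mathrm i\,r(j-i)L}\,dr\,dy.$$
For $j=i$ this is at least $c$, because $\hat\Gamma>0$ and $\hat u\ge0$. For $j\ne i$, two integrations by parts bound its modulus by $C(L|i-j|)^{-2}$. Fix $L$ large enough, depending only on $d$. Then $\int f\eta_{iq}\ge c/m$ for every pair, and so $\int f\mu\ge cR^n$.

*Step 3: the norm of $\mu$.* Put $W(x)=(1+\|x\|^2/R^2)^d$. Since $m\le R$, we have $\|x\|\le CR(1+|s|)(1+\|z\|)$. Therefore
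$$|W\eta_{iq}|\le C(1+|s|)^{-3d}(1+\|z\|)^{-3d},$$
which implies
$$\int|W\eta_{iq}|\,|W\eta_{jq}|\le CR^n(1+|i-j|)^{-2}.$$
Multiplication by the polynomial $W$ does not enlarge Fourier supports. By (9), $W\eta_{iq}$ and $W\eta_{jq'}$ are thus orthogonal for $q\ne q'$. Hence $\|W\mu\|_2^2\le CmR^{2n}$, and
$$\|\mu\|_1\le\|1/W\|_2\,\|W\mu\|_2\le CR^{d/2}\sqrt m\,R^n.$$

The three steps give $cR^n\le\int(f-h)\mu\le C\varepsilon R^{d/2}\sqrt m\,R^n$. Since $R\le C(k/m)^{1/n}$, we conclude that
$$\varepsilon\ge cm^{-1/2}(k/m)^{-\beta}=cm^{\frac1{2n}}k^{-\beta}.\qquad\square$$
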